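# Speed thresholds for robust satisficing single machine scheduling with release time and total flow time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust machine scheduling; Random release time; Total flow time; Robust satisficing; Speed augmentation

## Abstract

We study the choice of one sequence for $n$ jobs with uncertain, arbitrarily correlated release and processing times. The criterion is total flow time in the Wasserstein robust satisficing model with box support, which includes the empirical model. Flow time is hard to approximate even without uncertainty, so we ask how much faster the machine must be for a polynomial-time algorithm to compete with the best sequence at unit speed. With deterministic release times, speed $O(\varepsilon^{-1}\log n/\log\log n)$ gives a randomized $(1+\varepsilon)$-approximation. A sufficiently small multiple of $\log n/\log\log n$ does not even give ratio $n^{1/2-\varepsilon}$, unless NP has randomized quasi-polynomial algorithms. With random release times, speed $O(\min\{n/\varepsilon,\sqrt{\Lambda/\varepsilon}\})$ gives a randomized $(2+\varepsilon)$-approximation of both target and fragility. Here $\Lambda$ is the ratio of the largest to the smallest possible processing time. The exponents of $n$ and $\Lambda$ are optimal unless directed feedback vertex set has a constant-factor approximation. The factor 2 is optimal at every speed unless precedence-constrained scheduling can be approximated below 2.

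## 1. Introduction

A production sequence must often be fixed before anyone knows when the jobs will arrive or how long they will take. One late job then holds up all its successors. Zhang and Chen (2024) brought the robust satisficing framework of Long et al. (2023) to this problem. The decision-maker sets a cost target. The model then minimizes the *fragility*, which is the rate at which the target may be exceeded as the distribution moves away from the data.

Zhang and Chen give mixed-integer programs for total completion time and note that their models also cover total flow time. They find random release times harder to handle than deterministic ones. Two questions follow. Can provably good sequences be computed efficiently? Is the additional difficulty of random release times inherent?

We study both questions for flow time. For a given distribution, the two criteria differ by the expected sum of the release times, which no sequence can influence. That sum may dominate, so a sequence can be nearly optimal for completion time while its jobs wait far longer than necessary. A guarantee for flow time excludes this.

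Even deterministic flow time is NP-hard to approximate within $n^{1/2-\varepsilon}$ (Kellerer et al., 1999). The standard remedy is to run the computed sequence on a faster machine, and without uncertainty a constant speed suffices (Bansal et al., 2007). To our knowledge, no corresponding result was available for a fixed sequence under uncertainty.

Our contributions are the following.

- For deterministic release times, we obtain ratio $1+\varepsilon$ at speed $O(\varepsilon^{-1}\log n/\log\log n)$, with no loss in fragility (Theorem 1). This order in $n$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$ (Theorem 3).
- For random release times, a randomized local search obtains ratio $2+\varepsilon$ at speed $O(\min\{n/\varepsilon,\sqrt{\Lambda/\varepsilon}\})$. If all processing times are equal, every fixed speed above one gives a constant ratio (Theorem 2).
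- For random release times, a constant ratio at speed $n^{1-\varepsilon}$ or $\Lambda^{1/2-\varepsilon}$ would give a constant ratio for directed feedback vertex set. A constant ratio below 2 at any speed would give one for $1|\mathrm{prec}|\sum w_jC_j$ (Theorem 4).

Under these complexity assumptions, random release times raise the required speed from sublogarithmic to almost linear in $n$.

Section 2 reviews related work. Sections 3 and 4 give the algorithms for deterministic and random release times, and Section 5 gives the lower bounds. Section 6 discusses implications and Section 7 concludes. The proofs are collected in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $w[i,k]=\sum_{i\le l\le k}w_l$. Entries with indices outside $[n]$ are zero. Logarithms are natural, $n\ge3$, and all input numbers are rational. A randomized algorithm must succeed with probability at least $1/2$.

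## 2. Literature review

### 2.1. Robust satisficing and scheduling under uncertainty

Robust satisficing (Long et al., 2023) is closely related to Wasserstein distributionally robust optimization (Mohajerin Esfahani and Kuhn, 2018). Zhang and Chen (2024) apply it to sequencing, and Lu and Pei (2022) treat moment ambiguity with deterministic release times. Both papers solve integer programs.

For uncertain release times, Umang et al. (2014) give heuristics for worst-case flow time. Yue et al. (2018) consider maximum waiting time, and Bachtler et al. (2020) consider makespan. Approximation guarantees under scenarios are known for problems without release times (Mastrolilli et al., 2013; Kasperski and Zieliński, 2019; Bosman et al., 2024).

### 2.2. Flow time with speed augmentation

Speed augmentation is due to Kalyanasundaram and Pruhs (2000). For deterministic non-preemptive flow time, Bansal et al. (2007) obtain a constant ratio at constant speed. Im et al. (2015) obtain ratio and speed $1+\varepsilon$ in quasi-polynomial time. These algorithms schedule a single known realization, whereas our sequence must serve all realizations.

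Like that of Bansal et al., our linear program charges a long job for the arrivals it obstructs. We round it independently (Raghavan and Thompson, 1987) and split job sizes into truncated and exceptional parts, in the spirit of Kleinberg et al. (2000).

### 2.3. Ordering and coloring problems

With zero processing times, the empirical model is the variable part of a bipartite instance of $1|\mathrm{prec}|\sum w_jC_j$. Ratio 2 for this special case follows from Ambühl and Mastrolilli (2009). Our local search extends the move-to-front rule and uses the inversion potential of Sleator and Tarjan (1985). Fotakis et al. (2020) study other extensions of that rule to sets.

One of our lower bounds passes through a coloring problem of the kind used for vector scheduling by Sandeep (2021). We need slightly sharper parameters than he states. We derive them from the symmetric two-prover game of Feige et al. (2002).

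## 3. Flow time with deterministic release time

### 3.1. Model formulation

We formulate both models at once. A scenario $\xi=(r,p)$ lies in the nonnegative box
$$\mathcal D=\prod_j[\underline r_j,\bar r_j]\times\prod_j[\underline p_j,\bar p_j].$$
The data are samples $\hat\xi_m=(\hat r_m,\hat p_m)\in\mathcal D$, $m\in[M]$, with empirical distribution $\hat{\mathbb P}$. A sequence $\sigma$ puts job $\sigma(i)$ in position $i$. At speed $s\ge1$, its completion times and total flow time are
$$C_{\sigma(i)}=\max\{C_{\sigma(i-1)},r_{\sigma(i)}\}+\frac{p_{\sigma(i)}}{s},\qquad F_s(\sigma,\xi)=\sum_j(C_j-r_j),$$
with $C_{\sigma(0)}=0$.

The sequence meets target $\tau$ with fragility $\kappa\ge0$ if
$$\mathbb E_{\mathbb P}F_s(\sigma,\xi)\le\tau+\kappa\,d_W(\mathbb P,\hat{\mathbb P})\quad\text{for every distribution }\mathbb P\text{ on }\mathcal D,\tag{1}$$
where $d_W$ is the Wasserstein distance with cost $\|\cdot\|_1$. Conditioning a coupling on the sample shows that (1) is equivalent to $G_s(\sigma,\kappa)\le\tau$, where
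$$G_s(\sigma,\kappa)=\frac1M\sum_{m}\max_{\xi\in\mathcal D}\big\{F_s(\sigma,\xi)-\kappa\|\xi-\hat\xi_m\|_1\big\}.\tag{2}$$
Let $\tau^*(\kappa)=\min_\pi G_1(\pi,\kappa)$. The robust satisficing problem is to find $\min\{\kappa:\tau^*(\kappa)\le\tau\}$. Following Zhang and Chen (2024), we call it (RSD) when $\underline r=\bar r$ and (RSR) in general. The empirical models (ESD) and (ESR) minimize the sample mean of the flow time.

**Lemma 1.** *For given $\sigma$, the value (2) and its maximizers can be computed in polynomial time. The value is at least the sample mean of $F_s(\sigma,\cdot)$, with equality for $\kappa\ge n$.*

The proof uses interval partitions, as in Mak et al. (2015) and Jiang et al. (2019).

An *$s$-speed $\alpha$-approximation* takes $\kappa$ as input and returns a sequence $\sigma$ with
$$G_s(\sigma,\alpha\kappa)\le\alpha\,\tau^*(\kappa).\tag{3}$$
Taking $\kappa=n$ gives ratio $\alpha$ for the empirical model. For a feasible target $\tau$, bisection over $\kappa\in[0,n]$ gives a sequence that meets $\alpha\tau$ with at most $\alpha$ times the optimal fragility, up to the bisection tolerance. By Lemma 1, we can reduce the failure probability by repeating the algorithm and keeping the best sequence.

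### 3.2. Linear relaxation for model (RSD)

Number the jobs so that $r_1\le\dots\le r_n$. We assign each job $j$ to a *slot* $k\ge j$, which opens at time $r_k$. The fractional assignments form the polytope
$$\mathcal X=\Big\{x\ge0:\ x_{jk}=0\ (k<j),\ \ \sum_kx_{jk}=1\ (j\in[n]),\ \ \sum_jx_{jk}\le2\ (k\in[n])\Big\}.$$
For slot loads $w\ge0$ and an integer lag $K\ge0$, define
$$V_k^K(w)=\max_{1\le i\le k-K}\big(w[i,k-K]-(r_k-r_i)\big)^+,$$
with value zero if $k\le K$. This is the work from slots up to $k-K$ that remains at time $r_k$. We write $V_k^K(x,p)$ when $w_i=\sum_jx_{ji}p_j$. We also define
$$U_k^K(x,p)=\sum_j\sum_{i\le k-K}x_{ji}\big(p_j-(r_k-r_i)\big)^+,\qquad R(x)=\sum_{j,k}x_{jk}(r_k-r_j).$$
Omitting the subscript $k$ means summing over $k$. With $K=\lfloor2\kappa\rfloor$, put
$$\Psi(x)=\frac1M\sum_m\big[V^0(x,\hat p_m)+U^0(x,\hat p_m)\big]+V^K(x,\bar p/2)+U^K(x,\bar p/2).$$

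**Proposition 1.** *Some $x\in\mathcal X$ satisfies $R(x)\le\tau^*(\kappa)$ and $\Psi(x)\le4\tau^*(\kappa)$.*

The last two terms of $\Psi$ replace all perturbations in (2) by one scenario observed with a lag. The next result shows that this scenario is enough.

**Proposition 2.** *Let $X$ be an integral assignment of each job $j$ to a slot $k\ge j$, with $n_k\le s/2$ jobs in slot $k$. Let $\sigma$ order the jobs by slot, and put $\theta=s/4$ and $K=\lfloor2\kappa\rfloor$. Then*
$$G_s(\sigma,\kappa)\le R(X)+\sum_kn_k\Big[\frac1M\sum_mV_k^0\Big(X,\frac{\hat p_m}\theta\Big)+V_k^K\Big(X,\frac{\bar p}{2\theta}\Big)\Big].$$

### 3.3. Approximation algorithm for model (RSD)

**Algorithm 1** (Slot rounding)

1. Put $\gamma=\varepsilon/20$. Solve the linear program $\min_{x\in\mathcal X}R(x)+2\gamma\Psi(x)$.
2. Independently assign each job $j$ to slot $k$ with probability $x_{jk}$. Order the jobs by slot.
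3. Perform Step 2 a total of $\lceil6/\varepsilon\rceil$ times. Return the sequence with the smallest $G_s(\sigma,\kappa)$.

**Theorem 1.** *Suppose release times are deterministic, $0<\varepsilon\le1$, and $s\ge600\,\varepsilon^{-1}\log n/\log\log n$. Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1/2$, it returns $\sigma$ with*
$$G_s(\sigma,\kappa)\le(1+\varepsilon)\,\tau^*(\kappa).$$

The required speed does not depend on the number of samples or on the range of the processing times.

## 4. Flow time with random release and processing time

When release times are random, the scenarios no longer share a system of slots. We therefore work directly with sequences.

### 4.1. Blocked jobs and the harmonic move

Think of $L\subseteq[n]$ as the set of jobs that have not yet arrived. A job $k\notin L$ is *blocked* in $\sigma$ if some job of $L$ precedes it. Let $h_\sigma(L)$ be the number of blocked jobs, and let $\beta(k)$ be the number of jobs of $L$ that precede $k$.

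The *harmonic move* for $L$ draws $u$ uniformly from $(0,1]$ and selects all blocked jobs with $\beta(k)\le1/u$. It reinserts them, in their present order, immediately before the first job of $L$. Let $\operatorname{inv}(\sigma,\pi)$ count the pairs that $\sigma$ and $\pi$ order differently.

**Lemma 2.** *If $\sigma'$ results from the harmonic move for $L$, then for every sequence $\pi$,*
$$\mathbb E\operatorname{inv}(\sigma',\pi)\le\operatorname{inv}(\sigma,\pi)-\big[h_\sigma(L)-2h_\pi(L)\big].$$

In expectation, the move thus approaches every sequence that blocks fewer than half as many jobs.

### 4.2. From blocked jobs to flow time

Fix a scenario $\xi$ and run $\sigma$ at speed $s$. If time $t$ lies in a maximal busy interval $[a,a+y)$, put $L(t)=\{j:r_j\ge a\}$. If the machine is idle at $t$, put $L(t)=\{j:r_j>t\}$. Let $\mathcal T$ be the set of times at which some job is released and unfinished. Neither $L(t)$ nor $\mathcal T$ depends on the comparison sequence $\pi$. Define
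$$I(\sigma,\pi,\xi)=\int_{\mathcal T}\big[h_\sigma(L(t))-2h_\pi(L(t))\big]\,dt.$$
Let $\Lambda=\max_j\bar p_j/\min_j\underline p_j$, with $\Lambda=\infty$ if the denominator is zero. For $0<\varepsilon\le1$, consider the condition
$$s\ge\min\big\{16n/\varepsilon,\ 1+6\sqrt{\Lambda/\varepsilon}\big\}.\tag{4}$$

**Proposition 3.** *Let $\sigma,\pi$ be sequences and let $\xi\in\mathcal D$.*

*(a) Under (4), with $\eta=\varepsilon/8$,*
$$(1-\eta)F_s(\sigma,\xi)\le(2+\eta)F_1(\pi,\xi)+I(\sigma,\pi,\xi).$$

*(b) If $\Lambda=1$ and $1<s\le2$, then*
$$F_s(\sigma,\xi)\le\frac s{s-1}F_1(\pi,\xi)+I(\sigma,\pi,\xi).$$

### 4.3. Approximation algorithm for model (RSR)

By Proposition 3, a scenario in which $\sigma$ is much worse than $\pi$ supplies sets whose moves lead toward $\pi$.

**Algorithm 2** (Harmonic search with ratio parameter $\alpha$)

Start from any sequence $\sigma$, and repeat the following steps $\lceil2\alpha n^2/\varepsilon\rceil$ times.

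1. Compute $G_s(\sigma,\alpha\kappa)$ and its maximizers $\xi_1,\dots,\xi_M$. Record $\sigma$ and its value.
2. Let $\mathcal T_m$ and $L_m(t)$ be the objects of Section 4.2 for $\xi_m$. Draw $(m,t)$ uniformly from $\{(m,t):t\in\mathcal T_m\}$, and stop if this set is empty.
3. Apply the harmonic move for $L_m(t)$ to $\sigma$.

Return the recorded sequence of smallest value.

**Theorem 2.** *For $0<\varepsilon\le1$, Algorithm 2 is a randomized $s$-speed $\alpha$-approximation for (RSR) in each of the following cases:*

*(a) condition (4) holds and $\alpha=2+\varepsilon$;*

*(b) $\Lambda=1$, $1<s\le2$ and $\alpha=s/(s-1)+\varepsilon$.*

*Its running time is polynomial in the input size and $\alpha/\varepsilon$.*

The Wasserstein structure enters only in Step 1. The same ratios hold for minimizing worst-case expected flow time over any ambiguity set on $\mathcal D$, provided a finitely supported worst-case distribution of a given sequence can be computed. Min-max flow time over a list of scenarios is one example.

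The analysis also shows that a consensus ranking in the sense of Kemeny (1959) can replace any lottery over sequences.

**Corollary 1.** *Let $\tilde\pi$ be a random sequence, and let $\sigma$ minimize $\mathbb E\operatorname{inv}(\sigma,\tilde\pi)$. Under (4),*
$$F_s(\sigma,\xi)\le(2+\varepsilon)\,\mathbb EF_1(\tilde\pi,\xi)\quad\text{for every }\xi\in\mathcal D.$$

## 5. Lower bounds

The lower bounds concern the empirical models. By Lemma 1, they also apply to the satisficing models, however much fragility the algorithm is allowed.

### 5.1. Deterministic release time

**Lemma 3.** *A SAT instance of size $N$ can be mapped, in time $N^{O(\log\log N)}$, to an integer $b$ and a $q$-uniform hypergraph, where $q=\Theta(\log N)$. The integer $b$ and the numbers of vertices and edges are at most $2^{O(q\log q)}$. If the instance is satisfiable, some $b$-coloring gives distinct colors to the vertices of each edge. Otherwise every $b$-coloring has a monochromatic edge.*

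We represent colors by the gaps between groups of short jobs. Such groups were used by Kellerer et al. (1999).

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$. For each $\varepsilon\in(0,1/2)$ there is $c>0$ such that no randomized polynomial-time algorithm achieves ratio $n^{1/2-\varepsilon}$ for (ESD) at speed $\max\{1,c\log n/\log\log n\}$. This holds even with processing times in $\{0,1\}$.*

### 5.2. Random release time

A feedback vertex set of a digraph is a set of vertices that meets every directed cycle.

**Theorem 4.** *The following implications hold for deterministic and for randomized polynomial-time algorithms.*

*(a) Fix $\varepsilon\in(0,1)$ and $\alpha\ge1$. Ratio $\alpha$ for (ESR) at speed $n^{1-\varepsilon}$, on instances with $\Lambda=n^2$, implies ratio $2\alpha$ for minimum directed feedback vertex set.*

*(b) A constant ratio below 2 for (ESR) at any speed, on instances with $\Lambda=1$, implies a constant ratio below 2 for $1|\mathrm{prec}|\sum w_jC_j$.*

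The speed in (a) equals $\Lambda^{(1-\varepsilon)/2}$, so this part covers both exponents in (4). Under the Unique Games Conjecture, directed feedback vertex set is NP-hard to approximate within any constant (Svensson, 2013). A recent preprint announces the same hardness without the conjecture (OpenAI, 2026). The problem in (b) is NP-hard to approximate below 2 under a variant of the conjecture (Bansal and Khot, 2009).

## 6. Theoretical and managerial implications

Subject to the assumptions of Section 5, the results have three implications.

- With known release times, the transition is sharp. Changing the speed by a constant factor changes the attainable ratio from at least $n^{1/2-\varepsilon}$ to $1+\varepsilon$.
- The additional difficulty of random release times observed by Zhang and Chen (2024) is inherent for flow time. It does not depend on a particular reformulation.
- With random release times, the spread of the job sizes governs the required speed. For equal jobs, even a small capacity margin gives a constant ratio under arbitrary dependence among arrivals.

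These are worst-case statements, and we have not optimized the constants in the speeds.

## 7. Conclusion

We determined, under stated complexity assumptions, the speed needed to approximate robust satisficing flow time within a constant factor. It is $\Theta(\log n/\log\log n)$ for deterministic release times. For random release times, speed $O(\min\{n,\sqrt\Lambda\})$ suffices, and neither exponent can be lowered.

The instances in Theorem 4(a) correlate release times with processing times. It remains open whether constant speed suffices when release times are random and processing times are known but unequal. Weighted flow time is another natural direction.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Unrolling the recursion gives
$$C_{\sigma(k)}=\max_{i\le k}\Big\{r_{\sigma(i)}+\sum_{l=i}^kp_{\sigma(l)}/s\Big\}.$$
Partition the positions into intervals, and give the interval $[i,k]$ the value
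$$\sum_{l=i}^k\big[r_{\sigma(i)}-r_{\sigma(l)}+(k-l+1)\,p_{\sigma(l)}/s\big].$$
The total value of any partition is at most $F_s(\sigma,\xi)$. Equality holds if a new interval begins whenever a job starts at its release time. Hence $F_s$ is the maximum of these linear functions of $\xi$.

In a given partition, each coordinate of $\xi$ appears in only one interval. The penalized maximum for an interval is therefore found coordinate by coordinate, by checking the two bounds and the sample value. The best partition is then a longest path in an acyclic graph on $n+1$ nodes.

Choosing $\xi=\hat\xi_m$ in (2) gives the lower bound. All coefficients above have absolute value at most $n$, so this choice is optimal when $\kappa\ge n$. ∎

### A.2. Proof of Proposition 1

The function $V_k^K(w)$ is nondecreasing in $w$. It is also superadditive. Indeed, if $V_k^K(w)$ and $V_k^K(w')$ are both positive, use the smaller of their maximizing indices for $w+w'$. If one is zero, use monotonicity. Splitting the load into single jobs now gives $U_k^K(x,p)\le V_k^K(x,p)$ for integral $x$.

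Let $\pi$ attain $\tau=\tau^*(\kappa)$. Let $x$ assign job $j$ to slot $\max\{j,\pi^{-1}(j)\}$. Slot $k$ can receive only jobs $k$ and $\pi(k)$, so $x\in\mathcal X$. The job in position $i$ starts no earlier than $r_i$, because one of the first $i$ jobs has index at least $i$. Thus no job starts before its slot opens, and $R(x)\le\tau$.

Jobs with slots in $[i,k]$ start no earlier than $r_i$ and occupy positions at most $k$. Also $C_{\pi(k)}\ge r_k$. Hence $V_k^0(x,p)\le C_{\pi(k)}-r_k$, and summing over $k$ gives
$$V^0(x,p)\le F_1(\pi,(r,p)).\tag{5}$$
So the sample mean of $V^0(x,\hat p_m)$ is at most $\tau$. It remains to prove $V^K(x,\bar p/2)\le\tau$.

Let $w$ be the slot loads under $\bar p$, and put $f_l=\max_{i\le l}\{r_i+w[i,l]/2\}$. Then
$$V^K(x,\bar p/2)=\sum_{l\le n-K}(f_l-r_{l+K})^+.$$
With $f_0=0$ we have $f_l=\max\{f_{l-1},r_l\}+w_l/2$. The slots therefore split into intervals $B$ on which $f_l=r_i+w[i,l]/2$, where $i=\min B$.

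Consider an interval $B$ that contributes a positive term to the sum, and let $e$ be its last index with a positive term. Let $w^B$ equal $w$ on $[i,e]$ and zero elsewhere, and put $\omega=w[i,e]$. For $i\le k\le e+K$, put $g_k=(f_{k-K}-r_k)^+$ if $k-K\ge i$, and $g_k=0$ otherwise.

- If $k<e$, then $V_k^0(w^B)\ge(r_i+w[i,k]-r_k)^+\ge g_k$.
- If $e\le k\le e+K$, then $V_k^0(w^B)\ge r_i+\omega-r_k=\omega/2+f_e-r_k\ge\omega/2+g_k$. The last step uses $f_e>r_{e+K}\ge r_k$ and the monotonicity of $f$.

Since $K+1>2\kappa$, summing gives
$$V^0(w^B)\ge\kappa\omega+\sum_{l=i}^e(f_l-r_{l+K})^+.$$
Let $w^*$ be the sum of these vectors $w^B$. Superadditivity yields
$$V^0(w^*)-\kappa\|w^*\|_1\ge V^K(x,\bar p/2).$$

In any sample, raise $p_j$ to $\bar p_j$ for all jobs whose slots lie in the selected intervals $[i,e]$. This moves the sample by at most $\|w^*\|_1$. By (5), the resulting flow time is at least $V^0(w^*)$. Every maximum in (2) for $\pi$ is therefore at least $V^K(x,\bar p/2)$, and so is $\tau$. ∎

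### A.3. Proof of Proposition 2

Postponing each release to the opening of the job's slot can only increase completion times. Hence a job in slot $k$ completes by $r_k+V_k^0(X,p/s)$, and
$$F_s(\sigma,(r,p))\le R(X)+\sum_kn_kV_k^0(X,p/s).$$

Fix a sample $m$ and a feasible $p$, and let $\delta=(p-\hat p_m)^+\le\bar p$. Let $w,\hat w,\bar w,z$ be the slot loads of $p,\hat p_m,\bar p,\delta$. For $i\le k$ and $d=r_k-r_i$,
$$\frac{w[i,k]}s-d\le\frac12\Big(\frac{\hat w[i,k]}{2\theta}-d\Big)+\frac12\Big(\frac{\bar w[i,k-K]}{2\theta}-d\Big)+\frac{z[k-K+1,k]}s.$$
It follows that
$$V_k^0(X,p/s)\le V_k^0(X,\hat p_m/\theta)+V_k^K\big(X,\bar p/(2\theta)\big)+z[k-K+1,k]/s.$$
Multiply by $n_k$ and sum over $k$. As $n_k\le s/2$, the last terms contribute at most $K\|\delta\|_1/2\le\kappa\|p-\hat p_m\|_1$. The penalty in (2) cancels this amount. ∎

### A.4. Proof of Theorem 1

Each $V_k^K$ is a maximum of at most $n+1$ affine functions, so the linear program has polynomial size. Write $\tau=\tau^*(\kappa)$. By Proposition 1, the optimal solution $x$ has value at most $(1+8\gamma)\tau$.

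Put $\theta=s/4$ and $\lambda=\log n/\log\log n$. Then $\gamma\theta\ge e\lambda$ and $\lambda\log\lambda\ge\frac12\log n$. Consequently,
$$\big(e/(\gamma\theta)\big)^\theta\le\lambda^{-\theta}\le n^{-75/\varepsilon}\le\gamma n^{-3}.\tag{6}$$
We use the Chernoff bound $\Pr[Z\ge T]\le(e\,\mathbb EZ/T)^T$ for a sum $Z$ of independent $[0,1]$ variables and $T\ge\mathbb EZ$. Let $X$ be one rounded assignment.

*Claim.* For any fixed lag $K'$ and vector $p\ge0$, with probability at least $1-\gamma/n$,
$$V_k^{K'}(X,p/\theta)\le B_k^{K'}(p):=\gamma V_k^{K'}(x,p)+U_k^{K'}(X,p)/\theta\quad\text{for all }k.\tag{7}$$

To prove the claim, fix $i\le k-K'$. Put $d=r_k-r_i$, $v=V_k^{K'}(x,p)$ and
$$Z=\sum_j\sum_{l=i}^{k-K'}X_{jl}\min\{p_j,r_k-r_l\}.$$
The contributions of different jobs are independent and lie in $[0,d]$, and $\mathbb EZ\le d+v$. If $d=0$, then $Z=0$. Otherwise the Chernoff bound for $Z/d$ and (6) give
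$$\Pr[Z>\theta d+\gamma\theta v]\le\gamma n^{-3}.$$
The load of slots $i,\dots,k-K'$ is at most $Z+U_k^{K'}(X,p)$. Divide by $\theta$, subtract $d$, and take a union bound over $(i,k)$. This proves the claim.

Let $E_m$ be the event that (7) fails for lag $0$ and vector $\hat p_m$. Define the nonnegative random variable
$$Y=R(X)+\sum_kn_k\Big[\frac1M\sum_mB_k^0(\hat p_m)+B_k^K(\bar p/2)\Big]+\frac nM\sum_m\mathbf 1_{E_m}\|\hat p_m\|_1.$$
We have $\mathbb En_k\le2$, and independence gives $\mathbb E[n_kX_{ji}]\le3x_{ji}$. Moreover, $3/\theta\le2\gamma$ and $\frac1M\sum_m\|\hat p_m\|_1\le\tau$. Therefore
$$\mathbb EY\le R(x)+2\gamma\Psi(x)+\gamma\tau\le(1+9\gamma)\tau.$$

The Chernoff bound and (6) also give $\Pr[n_k>2\theta]\le\gamma n^{-3}$. Thus, outside an event of probability at most $2\gamma$, all $n_k\le s/2$ and (7) holds for lag $K$ and vector $\bar p/2$. Proposition 2 then gives $G_s(\sigma,\kappa)\le Y$. For samples where $E_m$ occurs, this uses the trivial bound $\sum_kn_kV_k^0(X,\hat p_m/\theta)\le n\|\hat p_m\|_1$.

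By Markov's inequality, one trial succeeds with probability at least
$$1-\frac{1+9\gamma}{1+\varepsilon}-2\gamma\ge\frac\varepsilon6.$$
This also holds if $\tau=0$, because then $Y=0$ almost surely. Hence $\lceil6/\varepsilon\rceil$ trials suffice. ∎

### A.5. Proof of Lemma 2

The function $\beta$ is nondecreasing along $\sigma$, so the selected jobs form an initial segment of the blocked jobs. The only pairs that change order therefore consist of a selected job $k$ and one of its $\beta(k)$ predecessors in $L$.

If $k$ is not blocked in $\pi$, it precedes all of $L$ in $\pi$, and moving it removes $\beta(k)$ inversions. Otherwise moving it adds at most $\beta(k)$ inversions. Job $k$ is selected with probability $1/\beta(k)$. Its expected contribution is thus $-1$ in the first case and at most $1$ in the second. Of the $h_\sigma(L)$ blocked jobs, at most $h_\pi(L)$ fall in the second case. ∎

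### A.6. Proof of Proposition 3

Run $\sigma$ at speed $s$ and $\pi$ at speed one. Let $N_\sigma(t)$ and $N_\pi(t)$ count the released, unfinished jobs. Their integrals are $F_\sigma:=F_s(\sigma,\xi)$ and $F_\pi:=F_1(\pi,\xi)$. Put $\Delta(t)=h_\sigma(L(t))-2h_\pi(L(t))$.

*Idle times of $\sigma$.* The first unfinished job, if there is one, has not been released. All its predecessors are finished and all its successors are unfinished. Hence $N_\sigma(t)=h_\sigma(L(t))$. Jobs blocked in $\pi$ are released and unfinished, so $N_\pi(t)\ge h_\pi(L(t))$. Therefore
$$N_\sigma(t)\le2N_\pi(t)+\Delta(t).\tag{8}$$

*Busy times of $\sigma$.* Consider a maximal busy interval $[a,a+y)$, with $L=\{j:r_j\ge a\}$. For $0\le u<y$, let $A(u)$ count the releases in $[a,a+u]$. The machine is idle just before $a$, where negative times count as idle. At that moment exactly $h_\sigma(L)$ jobs are waiting. Thus
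$$N_\sigma(a+u)\le h_\sigma(L)+A(u).\tag{9}$$

*Part (a) when $s\ge16n/\varepsilon$.* By (9), $N_\sigma-\Delta\le A(u)+2h_\pi(L)\le2n$ at busy times. The total busy time is $\|p\|_1/s\le F_\pi/s$. Together with (8), this gives $F_\sigma\le(2+\eta)F_\pi+I$.

*Part (a) when $s\ge1+6\sqrt{\Lambda/\varepsilon}$.* Rescale time so that all $p_j\in[1,\Lambda]$. In $\pi$, neither the jobs of $L$ nor the jobs they block start before $a$. At most $\lfloor u\rfloor$ of them finish by $a+u$, so
$$N_\pi(a+u)\ge h_\pi(L)+A(u)-\lfloor u\rfloor.\tag{10}$$
Inequalities (9) and (10) give $N_\sigma\le2N_\pi+\Delta+2u$ at time $a+u$. Integrating this and (8) over $\mathcal T$ yields
$$F_\sigma\le2F_\pi+I+\sum y^2,\tag{11}$$
where the sum runs over the busy intervals.

It remains to bound this sum. Let $B$ be the set of jobs that $\sigma$ processes in $[a,a+y)$. Their total size is $sy$. Let $\phi_j$ be the sum of the flow times of job $j$ in the two schedules. For $j\in B$, the release time $r_j$ is at most $a+y$ and at least $a$ minus the flow time of $j$ in $\sigma$. Hence every moment at which $\pi$ processes $j$ is within distance $\phi_j$ of $[a,a+y]$.

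The moments at which $\pi$ processes $B$ form a set of measure $sy$. Over any such set, the distance to an interval of length $y$ has integral at least $(sy-y)^2/4$. Therefore
$$\frac{(s-1)^2y^2}4\le\sum_{j\in B}p_j\phi_j\le\Lambda\sum_{j\in B}\phi_j.$$
The sets $B$ are disjoint, so
$$\sum y^2\le\frac{4\Lambda}{(s-1)^2}(F_\sigma+F_\pi)\le\eta(F_\sigma+F_\pi).$$
Substituting in (11) proves (a).

*Part (b).* Rescale so that all $p_j=1$. The schedule of $\sigma$ completes $\lfloor su\rfloor$ jobs in $(a,a+u]$, so we may subtract $\lfloor su\rfloor$ from the right side of (9). Apply (10) at $u$ and at $(s-1)u$. Since $\lfloor u\rfloor+\lfloor(s-1)u\rfloor\le\lfloor su\rfloor$,
$$N_\sigma(a+u)\le N_\pi(a+u)+N_\pi\big(a+(s-1)u\big)+\Delta(a+u).$$
As $s-1\le1$, the two terms in $N_\pi$ integrate to at most $\frac s{s-1}\int_a^{a+y}N_\pi$. At idle times, use (8) and $2\le s/(s-1)$. ∎

### A.7. Proofs of Theorem 2 and Corollary 1

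Each iteration takes polynomial time by Lemma 1, because every $L_m(t)$ is piecewise constant with $O(n)$ pieces.

Let $\pi$ attain $\tau^*(\kappa)$, and call $\sigma$ *bad* if it violates (3). Suppose the current sequence is bad. Let $\bar F_\sigma$, $\bar F_\pi$, $\bar I$ and $\bar d$ be the averages over $m$ of $F_s(\sigma,\xi_m)$, $F_1(\pi,\xi_m)$, $I(\sigma,\pi,\xi_m)$ and $\|\xi_m-\hat\xi_m\|_1$. Then
$$\bar F_\sigma>\alpha\big(\tau^*(\kappa)+\kappa\bar d\big)\ge\alpha\bar F_\pi.\tag{12}$$
Put $\mu=\varepsilon/(2\alpha)$. In case (a), Proposition 3 and (12) give
$$\bar I\ge\Big(1-\eta-\frac{2+\eta}\alpha\Big)\bar F_\sigma=\frac{\varepsilon-\eta(3+\varepsilon)}{\alpha}\,\bar F_\sigma\ge\mu\bar F_\sigma.$$
In case (b), they give $\bar I\ge(\varepsilon/\alpha)\bar F_\sigma\ge\mu\bar F_\sigma$.

The average measure of the sets $\mathcal T_m$ is positive and at most $\bar F_\sigma$. By Lemma 2, the iteration therefore decreases $\operatorname{inv}(\sigma,\pi)$ by at least $\mu$ in conditional expectation.

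Let $T=\lceil2\alpha n^2/\varepsilon\rceil$. Let $Z$ be the number of initial iterations that begin with a bad sequence, so $Z\le T$. The potential is nonnegative and starts below $n^2/2$. Summing the expected decreases gives $\mu\,\mathbb EZ\le n^2/2$. All recorded sequences are bad only if $Z=T$, which has probability at most $n^2/(2\mu T)\le1/2$. This proves Theorem 2.

For a general ambiguity set, weight the scenarios in Step 2 and in the averages by a worst-case distribution of $\sigma$. If $\sigma$ is not an $\alpha$-approximation, then again $\bar F_\sigma>\alpha\bar F_\pi$, and the rest of the proof is unchanged.

For Corollary 1, no move can decrease $\mathbb E\operatorname{inv}(\sigma,\tilde\pi)$. Lemma 2 thus gives $h_\sigma(L)\le2\,\mathbb Eh_{\tilde\pi}(L)$ for every $L$, and hence $\mathbb EI(\sigma,\tilde\pi,\xi)\le0$. Apply Proposition 3(a) and $(2+\eta)/(1-\eta)\le2+\varepsilon$. ∎

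### A.8. Proof of Lemma 3

We use two published results.

1. For some constant $\psi>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\psi$ fraction of the edges monochromatic (Feige et al., 2002).
2. If a two-prover game has answer sets of constant size and value bounded away from one, then its $\ell$-fold parallel repetition has value $2^{-\Omega(\ell)}$ (Raz, 1998).

Let $(V,E)$ be the graph from the first result, padded by disjoint copies so that $|V|\ge N$. One prover receives a uniformly random edge and gives its ends distinct colors. The other receives a random end of that edge and colors it. They win if they agree. In the negative case the value is at most $1-\psi/2$. Put $q=\lceil\log_2|V|\rceil$, and choose $\ell=O(\log q)$ so that the repeated game then has value at most $q^{-2}$.

The vertices of the hypergraph are the pairs $(e,a)$, where $e\in E^\ell$ and $a$ is one of the $b=6^\ell$ answers to $e$. A set of $q$ vertices is a hyperedge in either of two cases:

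- all of them have the same $e$;
- some $u\in V^\ell$ satisfies $u_i\in e_i$ for every $i$ and every member $(e,a)$, and the members induce pairwise different colorings of $u$.

There are $b|E|^\ell$ vertices and at most $|E|^\ell6^{\ell q}+|V|^\ell30^{\ell q}$ hyperedges. This gives the size and time bounds.

Suppose $\chi$ is a proper 3-coloring. For each $(e,a)$, exactly one $g\in(S_3)^\ell$ satisfies $a_i=g_i\circ\chi$ on $e_i$ for all $i$. Use $g$ as the color of $(e,a)$. Vertices of the same color with the same $e$ coincide. Vertices of the same color also induce the same coloring on any common $u$. Hence no hyperedge repeats a color.

Conversely, suppose a $b$-coloring has no monochromatic hyperedge. Take a color class with at least $|E|^\ell$ vertices. It contains at most $q-1$ answers for each $e$, so it contains an answer for at least a $1/(q-1)$ fraction of the questions $e$. It also induces at most $q-1$ colorings of each $u$. Let the first prover give an answer from the class whenever possible, and let the second choose uniformly among the induced colorings. They win with probability at least $(q-1)^{-2}>q^{-2}$. This is impossible in the negative case. ∎

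### A.9. Proof of Theorem 3

Take the hypergraph of Lemma 3, with $J$ vertices. Create one job per vertex, released at time zero. There is one sample for each hyperedge and one for each singleton, $M$ samples in all. In a sample, the jobs of the corresponding set have size one and all other jobs have size zero.

Put $W=(2qMJb)^{\lceil1/\varepsilon\rceil}$. A *wall* is a group of $W$ jobs of size zero. Release one wall at each of the times
$$1,2,\dots,b\qquad\text{and}\qquad b+i/q\quad(i\in[W]).$$
Then $n\le3W^2$ and $\log n=O_\varepsilon(q\log q)$. For sufficiently small $c$, the allowed speed therefore satisfies $s\le q/2$.

In the positive case, process color class $g$ immediately before the wall at time $g$, for $g\in[b]$. Finish with the remaining walls in order of release. Each class has load at most one in every sample, so no wall waits. The flow time at unit speed is at most $Jb$.

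In the negative case, take any sequence and run it at speed $s$. For a vertex job $j$, let $a_j$ be the largest release time among its predecessors, or zero if it has none. Job $j$ starts no earlier than $a_j$ and precedes every job released after $a_j$. There are three cases.

- *All $a_j<b$.* These values form a $b$-coloring, so some hyperedge has a common value $g$. In the sample of that hyperedge, its last job finishes no earlier than $g+q/s\ge g+2$. The wall at $g+1$ has flow time at least $W$.
- *Some $a_j\in[b,b+W/q)$.* In the singleton sample of $j$, this job finishes no earlier than $a_j+2/q$. The next wall has flow time at least $W/q$.
- *Some $a_j=b+W/q$.* Job $j$ itself has flow time at least $W/q$.

The sample mean is thus at least $W/(qM)$. The gap between the two cases is at least
$$\frac W{qMJb}>\sqrt3\,W^{1-2\varepsilon}\ge n^{1/2-\varepsilon}.$$
An algorithm with the stated guarantee would decide SAT in randomized time $N^{O(\log\log N)}$. ∎

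### A.10. Proof of Theorem 4

*(a)* Let $(V,A)$ be a loopless digraph on $\nu$ vertices whose minimum feedback vertex set has size $k^*\ge1$. Create one job per vertex and a *batch* of $W$ further jobs, so that $n=\nu+W$. Put $H=2\nu^3$ and $\delta=n^{-2}$. Choose $W$ polynomial in $\nu$ such that $W/n^{1-\varepsilon}>2\alpha H\nu$. The samples are as follows.

- For each arc $(j,l)$, job $l$ and the batch are released at time one, and all other jobs at zero. Job $j$ has size one and all other jobs have size $\delta$.
- In one final sample, the batch is released at $H$ and the vertex jobs at zero. All sizes are $\delta$.

With processing times supported on $[\delta,1]$, we have $\Lambda=n^2$. We compare flow times summed over the samples.

Let $S^*$ be a minimum feedback vertex set. Process $V\setminus S^*$ in topological order, then the batch, then $S^*$. In the sample of an arc $(j,l)$, job $j$ either follows the batch, or precedes both $l$ and the batch. In either case, at unit speed the batch finishes by $1+n\delta$ and all jobs finish by $2+n\delta$. The flow time is at most $2\nu+1$. In the final sample it is at most $Hk^*+1$. The sum is at most
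$$Hk^*+\nu(\nu-1)(2\nu+1)+1\le2Hk^*.$$

The algorithm therefore returns a sequence whose sum at speed $s=n^{1-\varepsilon}$ is at most $2\alpha Hk^*$. Let $S$ be the set of vertex jobs that follow its first batch job. The final sample costs at least $H|S|$, so $|S|\le2\alpha k^*$.

Suppose $V\setminus S$ contains a directed cycle. Then some arc $(j,l)$ has $l$ before $j$, with both before the entire batch. In the sample of this arc, $j$ starts no earlier than time one. The batch then has flow time at least $W/s>2\alpha H\nu\ge2\alpha Hk^*$, a contradiction. Hence $S$ is a feedback vertex set.

*(b)* Woeginger (2003) shows that $1|\mathrm{prec}|\sum w_jC_j$ has the same approximability threshold as the following special case. There are $n$ jobs of size one and weight zero, with no predecessors. There are $M$ jobs of size zero and weight one, whose predecessor sets $L_1,\dots,L_M\subseteq[n]$ may be assumed nonempty. Processing the first $n$ jobs in the reverse of $\sigma$, and each remaining job as early as possible, costs
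$$\sum_m\big(|L_m|+h_\sigma(L_m)\big).$$

Let the given ratio be a rational $\alpha\in(1,2)$. In sample $m$, release the jobs of $L_m$ at time one and the others at zero. Give all jobs size $\delta=(\alpha-1)/(2n^2)$, so that $\Lambda=1$. At every speed $s\ge1$,
$$h_\sigma(L_m)\le F_s(\sigma,\hat\xi_m)\le h_\sigma(L_m)+n^2\delta.$$
The returned sequence $\sigma$ thus satisfies, for every $\pi$,
$$\sum_mh_\sigma(L_m)\le\alpha\sum_mh_\pi(L_m)+(\alpha-1)M.$$
Add $\sum_m|L_m|$ to both sides. Since this sum is at least $M$, we obtain ratio $\alpha$ for the special case. ∎

## References

Ambühl, C., Mastrolilli, M., 2009. Single machine precedence constrained scheduling is a vertex cover problem. Algorithmica 53.

Bachtler, O., Krumke, S.O., Le, H.M., 2020. Robust single machine makespan scheduling with release date uncertainty. Oper. Res. Lett. 48.

Bansal, N., Chan, H.L., Khandekar, R., Pruhs, K., Schieber, B., Stein, C., 2007. Non-preemptive min-sum scheduling with resource augmentation. In: Proc. FOCS.

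Bansal, N., Khot, S., 2009. Optimal long code test with one free bit. In: Proc. FOCS.

Bosman, T., van Ee, M., Ergen, E., Imreh, C., Marchetti-Spaccamela, A., Skutella, M., Stougie, L., 2024. Total completion time scheduling under scenarios. arXiv:2402.19259.

Feige, U., Halldórsson, M.M., Kortsarz, G., Srinivasan, A., 2002. Approximating the domatic number. SIAM J. Comput. 32.

Fotakis, D., Kavouras, L., Koumoutsos, G., Skoulakis, S., Vardas, M., 2020. The online min-sum set cover problem. arXiv:2003.02161.

Im, S., Li, S., Moseley, B., Torng, E., 2015. A dynamic programming framework for non-preemptive scheduling problems on multiple machines. In: Proc. SODA.

Jiang, R., Ryu, M., Xu, G., 2019. Data-driven distributionally robust appointment scheduling over Wasserstein balls. arXiv preprint.

Kalyanasundaram, B., Pruhs, K., 2000. Speed is as powerful as clairvoyance. J. ACM 47.

Kasperski, A., Zieliński, P., 2019. Risk-averse single machine scheduling: complexity and approximation. J. Sched. 22.

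Kellerer, H., Tautenhahn, T., Woeginger, G.J., 1999. Approximability and nonapproximability results for minimizing total flow time on a single machine. SIAM J. Comput. 28.

Kemeny, J.G., 1959. Mathematics without numbers. Daedalus 88.

Kleinberg, J., Rabani, Y., Tardos, É., 2000. Allocating bandwidth for bursty connections. SIAM J. Comput. 30.

Long, D.Z., Sim, M., Zhou, M., 2023. Robust satisficing. Oper. Res. 71.

Lu, H., Pei, Z., 2022. Single machine scheduling with release dates: A distributionally robust approach. European J. Oper. Res.

Mak, H.Y., Rong, Y., Zhang, J., 2015. Appointment scheduling with limited distributional information. Manage. Sci. 61.

Mastrolilli, M., Mutsanas, N., Svensson, O., 2013. Single machine scheduling with scenarios. Theoret. Comput. Sci. 477.

Mohajerin Esfahani, P., Kuhn, D., 2018. Data-driven distributionally robust optimization using the Wasserstein metric. Math. Program. 171.

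OpenAI, 2026. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math.

Raghavan, P., Thompson, C.D., 1987. Randomized rounding. Combinatorica 7.

Raz, R., 1998. A parallel repetition theorem. SIAM J. Comput. 27.

Sandeep, S., 2021. Almost optimal inapproximability of multidimensional packing problems. arXiv:2101.02854.

Sleator, D.D., Tarjan, R.E., 1985. Amortized efficiency of list update and paging rules. Commun. ACM 28.

Svensson, O., 2013. Hardness of vertex deletion and project scheduling. Theory Comput. 9.

Umang, N., Erera, A.L., Bierlaire, M., 2014. The robust single machine scheduling problem with uncertain release and processing times. arXiv:1411.7101.

Woeginger, G.J., 2003. On the approximability of average completion time scheduling under precedence constraints. Discrete Appl. Math. 131.

Yue, F., Song, S., Zhang, Y., Gupta, J.N., Chiong, R., 2018. Robust single machine scheduling with uncertain release times for minimising the maximum waiting time. Int. J. Prod. Res. 56.

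Zhang, X., Chen, D., 2024. Target-oriented robust satisficing models for the single machine scheduling problems with release time. Comput. Oper. Res. 167, 106642.
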